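# A Stabilizability Gap between Synchronous and Asynchronous Sensitivity-Based Distributed MPC with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous sensitivity-based distributed programming (a-SBDP) yields a stabilizing distributed model predictive controller if the centralized controller is stabilizing and the horizon is short enough for the iteration to converge. This paper shows that the two requirements can exclude each other. We construct a controllable linear network of eight scalar agents which the synchronous scheme stabilizes for a suitable cost, horizon, and sampling period. The asynchronous scheme fails on it for every horizon, every sampling period, and every convex quadratic cost that respects the graph and has no state-input cross term. One of three fixed, delay-free update orders prevents asymptotic stability of plant and optimizer for arbitrarily large iteration numbers. Conversely, a controllable single-input network of scalar linear agents admits a stabilizing asynchronous design at sufficiently fast sampling if the relative degree of each agent is at most twice the number of agents on its shortest path from the input. The example exceeds this bound by one, in one agent, so the bound is sharp.

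## 1. Introduction

Cooperative distributed model predictive control (DMPC) lets the agents of a network solve a centralized optimal control problem (OCP) by exchanging trajectories with their neighbors. In sensitivity-based distributed programming (SBDP), each agent solves its own OCP, augmented by the first-order effect of its trajectory on its neighbors (Scheu and Marquardt, 2011; Pierer von Esch et al., 2025b). The method can also be run without synchronization (Pierer von Esch et al., 2025a). For this variant, Pierer von Esch et al. (2026) prove two results. Their Theorem 1 gives R-linear convergence if the horizon is below a bound that depends on the dynamics and costs. Their Theorem 2 combines this convergence with stability of the centralized MPC. It concludes that the state and the optimization error decay exponentially for every sufficiently large number of iterations.

These premises compete, because nominal stability usually calls for a long horizon. The natural remedy is to shorten the horizon and recover stability through the cost, for instance through a terminal cost (Pierer von Esch et al., 2025c). Changing the cost, however, also changes the admissible horizon. Known divergence examples do not decide whether the remedy always works, since they keep the problem fixed. This applies to the classical gap between synchronous and chaotic relaxation (Chazan and Miranker, 1969) and to the static programs on which damped or regularized SBDP diverges (Pierer von Esch et al., 2025d). In MPC only the plant is fixed, and the OCP is the designer's choice.

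This paper shows that the remedy can fail because of asynchronism alone. Theorem 1 gives a network for which no quadratic design of the standard form in Assumption 1 combines nominal stability with convergence of a-SBDP. No message has to be delayed or lost; some agents merely iterate twice as often as others. Theorem 2 shows that the synchronous scheme stabilizes the same network. It also constructs asynchronous designs for all controllable single-input networks of scalar linear agents that satisfy a relative degree condition, provided that the sampling period may be chosen small. The example shows that this condition cannot be relaxed by one.

The construction in Theorem 2 is a form of controller matching (Di Cairano and Bemporad, 2010; Zanon and Bemporad, 2022), with the added requirements that the cost respects the graph and that a-SBDP contracts. Its convergence proof uses the weighted maximum norms of Bertsekas and Tsitsiklis (1989). Its final small-gain step is that of Pierer von Esch et al. (2026).

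Section 2 states the problem and the example. Section 3 derives a necessary condition for asynchronous convergence, and Section 4 shows that it excludes nominal stability. Section 5 gives the positive results, and Section 6 concludes.

*Notation:* The $j$-th unit vector is $e_j$, the spectral radius is $\rho(\cdot)$, and $\|\cdot\|_\infty$ is the supremum norm of a trajectory. For $z\in\mathbb R^n$ and $0<h\le1$, let $|z|_h=\max_j h^{1-j}|z_j|$. The maximum norm is written $|z|$.

## 2. Problem statement

Let $\mathcal V=\{1,\dots,M\}$ be a set of agents with scalar states and dynamics

$$\dot x=Ax+bu,\qquad b=e_1 .\tag{1}$$

Only agent 1 is actuated. The neighborhood $\mathcal N_i$ consists of the agents $j\ne i$ with $A_{ij}\neq0$ or $A_{ji}\neq0$. At each sampling instant, the agents cooperatively minimize

$$\tfrac12x(T)^\top Px(T)+\tfrac12\int_0^T\big(x^\top Qx+u^2\big)\,dt\tag{2}$$

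subject to (1) and $x(0)=\xi$, where $\xi$ is the measured state. The positive input weight has been normalized to one.

**Assumption 1.** The *design* $(Q,P,T,\Delta t)$ consists of a matrix $Q\succeq0$ with $Q_{ij}=0$ for $j\notin\mathcal N_i\cup\{i\}$, a diagonal matrix $P\succeq0$, a horizon $T$, and a sampling period $0<\Delta t\le T$.

The sparsity conditions say that the stage cost is neighbor-affine and the terminal cost is separable, as in Pierer von Esch et al. (2026). The weights may be arbitrarily large and may depend on $T$ and $\Delta t$. Input constraints with the origin in their interior are inactive near the equilibrium. They do not affect local convergence or stability and are omitted.

The centralized MPC applies the optimal input on $[0,\Delta t)$. This gives a linear recursion $x_{k+1}=Fx_k$ for the sampled states, and nominal stability means $\rho(F)<1$.

The negative result concerns the network

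$$\begin{aligned}&\dot x_1=u,\qquad \dot x_j=x_{j-1}\quad(j=2,\dots,5),\qquad \dot x_6=x_1+\epsilon x_5,\\&\dot x_7=x_6-(1+\delta)x_2,\qquad \dot x_8=x_8+x_7\end{aligned}\tag{3}$$

with $\epsilon>0$. The main case is $\delta=0$, where the paths $1\to6\to7$ and $1\to2\to7$ cancel. The parameter $\delta$ is included to show that the cancellation need not be exact. Define $x=S_\epsilon z$ by

$$x_j=z_j\ \ (j\le5),\qquad x_6=z_2+\epsilon z_6,\qquad x_7=\epsilon z_7,\qquad x_8=\epsilon z_8 .\tag{4}$$

For $\delta=0$, this turns (3) into a chain of seven integrators followed by $\dot z_8=z_8+z_7$. In general, the transfer function from $u$ to $x_8$ is $(\epsilon-\delta\zeta^4)/(\zeta^7(\zeta-1))$, so (3) is controllable for $\delta\ne\epsilon$.

## 3. Asynchronous sensitivity-based DMPC

This section specializes a-SBDP to (1) and (2), introduces three update orders, and determines what convergence under these orders requires.

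### 3.1 Iteration and control law

Agent $i$ holds the trajectory $p_i=(x_i,\lambda_i)$ of its state and adjoint state. Its local cost contains its own diagonal terms of (2). The bilinear terms may be divided arbitrarily between the two agents involved. The optimality conditions of the local OCP of SBDP then read

$$\begin{aligned}\dot x_i^+&=A_{ii}x_i^++\sum_{j\in\mathcal N_i}A_{ij}x_j-b_i\lambda_i^+,& x_i^+(0)&=\xi_i,\\-\dot\lambda_i^+&=A_{ii}\lambda_i^++Q_{ii}x_i^++\sum_{j\in\mathcal N_i}\big(A_{ji}\lambda_j+Q_{ij}x_j\big),&\lambda_i^+(T)&=P_{ii}x_i^+(T),\end{aligned}\tag{5}$$

with input $u^+=-\lambda_1^+$. In the synchronous execution, all agents apply (5) simultaneously. In the asynchronous execution, one agent does so at each update event $q=0,1,\dots$, subject to the condition of Pierer von Esch et al. (2026).

**Assumption 2.** Each agent updates at least once in any $s$ consecutive events and uses neighbor data that are at most $d$ events old.

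The centralized solution $p^*=\Sigma\xi$ is linear in $\xi$. The error $\tilde p=p-p^*$ obeys (5) with $\xi=0$. In each MPC step, the iteration starts from the unshifted final iterate of the previous step. After $\bar q$ events, the current input is applied on $[0,\Delta t)$. If $\tilde p_k$ is the final error in step $k$, the closed loop is

$$x_{k+1}=Fx_k+U\tilde p_k,\qquad \tilde p_{k+1}=\Psi\big(\tilde p_k-\Sigma(x_{k+1}-x_k)\big).\tag{6}$$

Here $U\tilde p=-\int_0^{\Delta t}\mathrm e^{A(\Delta t-t)}b\tilde\lambda_1(t)\,dt$, and $\Psi$ is the error map of the $\bar q$ events. Stability always refers to the extended state $(x_k,\tilde p_k)$.

### 3.2 Three update orders

Consider network (3) and a set $\mathcal W\subseteq\mathcal V$ containing agent 1. In a *sweep of* $\mathcal W$, the agents of $\mathcal W\setminus\{1\}$ update first in increasing and then in decreasing order. The *update order of* $\mathcal W$ repeats the period

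$$\text{sweep of }\mathcal V,\quad\text{agent }1,\quad\text{sweep of }\mathcal W,\quad\text{agent }1\tag{7}$$

without delays. We use the three sets

$$\mathcal W_1=\{1,2,3,4,5\},\qquad\mathcal W_2=\{1,6\},\qquad\mathcal W_3=\{1,6,7,8\}.$$

Their update orders satisfy Assumption 2 with $d=0$ and $s=24$. Let $\Phi_{\mathcal W}$ be the error map of one period, acting on $C([0,T];\mathbb R^{16})$.

### 3.3 Algorithmic analysis

Let $\mathcal H=\{v\in H^1(0,T):v(0)=0\}$, with the Hilbert norm given by the local cost of agent 1,

$$\|v\|^2=P_{11}v(T)^2+\int_0^T\big(\dot v^2+Q_{11}v^2\big)\,dt .$$

For $v\in\mathcal H$, the *response of the subnetwork* $\mathcal W$ is the trajectory $x$ with $x_1=v$ and $x_i=0$ for $i\notin\mathcal W$, in which the remaining agents follow (3) from zero initial states. Its cost is

$$J_{\mathcal W}(v)=x(T)^\top Px(T)+\int_0^T\big(x^\top Qx+\dot v^2\big)\,dt=:\langle v,H_{\mathcal W}v\rangle .$$

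The operator $H_{\mathcal W}$ is bounded, self-adjoint, and coercive, and $H_{\mathcal W}-I$ is compact. Write $H=H_{\mathcal V}$.

**Lemma 1.** *The operator $\Phi_{\mathcal W}$ is compact and has real spectrum. It has an eigenvalue larger than one unless*

$$J_{\mathcal W}(v)\le2\|v\|^2\qquad\text{for all }v\in\mathcal H.\tag{8}$$

**Proof.** Compactness holds because $\Phi_{\mathcal W}$ maps boundedly into $C^1$.

Since $A$ is lower triangular, the increasing pass of a sweep solves the state equations of the participating agents. The decreasing pass leaves these states unchanged and solves their adjoint equations. The result of a period therefore depends only on the initial error $v$ of $x_1$. The new error of $x_1$ lies in $\mathcal H$. Hence the nonzero eigenvalues of $\Phi_{\mathcal W}$ are those of the induced map on $\mathcal H$.

After the sweep of $\mathcal V$, integration by parts in the adjoint equations gives

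$$\int_0^Tw\sum_{j\in\mathcal N_1}\big(A_{j1}\lambda_j+Q_{1j}x_j\big)\,dt=\langle w,g\rangle,\qquad g=(H-I)v,$$

for all $w\in\mathcal H$. Agent 1 minimizes $\frac12\|w\|^2+\langle w,g\rangle$ and obtains $v'=v-Hv$.

By linearity, the sweep of $\mathcal W$ changes the trajectories by the response of the subnetwork $\mathcal W$ to $v'-v$, together with its adjoint. This adds $(H_{\mathcal W}-I)(v'-v)$ to $g$. The second update of agent 1 thus yields

$$v''=v-(2I-H_{\mathcal W})Hv .$$

This map is similar to the compact self-adjoint operator $I-H^{1/2}(2I-H_{\mathcal W})H^{1/2}$. It has an eigenvalue above one unless $H_{\mathcal W}\preceq2I$. ∎

Condition (8) concerns subnetworks, in which the cancellation in (3) does not take place. The next lemma transfers divergence to the closed loop.

**Lemma 2.** *Let $\Psi=\Phi_{\mathcal W}^N$ in (6). If $\rho(\Phi_{\mathcal W})\ge1$ or $\rho(F)>1$, then for all sufficiently large even $N$, system (6) has a nonzero fixed point or an eigenvalue outside the closed unit disc.*

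**Proof.** Write $\Phi=\Phi_{\mathcal W}$. If $Fx=x$ for some $x\ne0$, then $(x,0)$ is a fixed point. Assume therefore that $I-F$ is invertible. If $\Phi\tilde p=\pm\tilde p$ for some $\tilde p\neq0$, then $((I-F)^{-1}U\tilde p,\tilde p)$ is a fixed point for even $N$. By Lemma 1, we may thus also assume that $\Phi$ has no spectrum on the unit circle.

If $\rho(\Phi)<1$, the closed loop operator converges in norm to $(x,\tilde p)\mapsto(Fx+U\tilde p,0)$ as $N\to\infty$. This limit has an isolated eigenvalue of modulus $\rho(F)>1$, which persists under small perturbations.

If $\rho(\Phi)>1$, split the complexified space into the unstable and stable spectral subspaces of $\Phi$, marked by the indices $\mathrm u$ and $\mathrm s$. The unstable subspace is finite-dimensional and nontrivial. For $\zeta\neq0$ in a small fixed disc around zero, $1/\zeta$ is an eigenvalue of (6) if

$$\tilde p=\zeta\Phi^NW(\zeta)\tilde p,\qquad W(\zeta)=I-(1-\zeta)\Sigma(I-\zeta F)^{-1}U,$$

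has a nonzero solution. Since $\Phi_{\mathrm s}^N\to0$, the stable component can be eliminated for large $N$. This leaves the condition

$$\det\big(\Phi_{\mathrm u}^{-N}-\zeta W_{\mathrm{uu}}(\zeta)-\zeta R_N(\zeta)\big)=0,$$

where $R_N$ is analytic and tends to zero uniformly on the disc.

The left-hand side converges uniformly to the rational function $\det(-\zeta W_{\mathrm{uu}}(\zeta))$. This function vanishes at zero, but not identically, because $W(1)=I$. Hurwitz's theorem gives zeros $\zeta_N\to0$. They are nonzero because $\det\Phi_{\mathrm u}^{-N}\ne0$. ∎

## 4. Stability analysis

We now show that (8) is incompatible with nominal stability. In Lemmas 3 to 6, the design satisfies Assumption 1, condition (8) holds for $\mathcal W_1$, $\mathcal W_2$, and $\mathcal W_3$, and

$$|\delta|<\epsilon\min\{1,\Delta t\}^4.\tag{9}$$

All estimates must be uniform in the design, so we first normalize time. Let $\Theta\ge1$ be a number to be fixed in Lemma 6, and put $\alpha=\min\{T,\Theta\}$ and $\eta=\epsilon\alpha^4$. Substitute

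$$t\to\alpha t,\qquad u\to u/\alpha,\qquad x_j\to\alpha^{n_j}x_j,\qquad (n_j)=(0,1,2,3,4,1,2,3),$$

and multiply the cost by $\alpha$. This preserves Assumption 1, condition (8), and the spectrum of $F$. In (3), it replaces $\epsilon$ by $\eta$ and the last equation by $\dot x_8=\alpha x_8+x_7$. We keep the symbols $Q,P,T,\Delta t$ for the scaled design.

With $x=S_\eta z$ and $\tilde\delta=\delta/\eta$, the dynamics become $\dot z=\tilde Az+e_1u$, that is,

$$\dot z_1=u,\qquad\dot z_j=z_{j-1}\ \ (2\le j\le6),\qquad\dot z_7=z_6-\tilde\delta z_2,\qquad\dot z_8=\alpha z_8+z_7.\tag{10}$$

By (9), one of two cases occurs:

- *Short horizon:* $T=1$, $\alpha\le\Theta$, and $|\tilde\delta|\le\Delta t^4\le1$.
- *Long horizon:* $T>1$, $\alpha=\Theta$, and $|\tilde\delta|\le1$.

Below, $c$ denotes absolute constants and $c_\Theta$ denotes constants that depend only on $\Theta$. Both may change from line to line. We take $\epsilon\le1$ below a bound depending only on $\Theta$, so that $\eta\le1$ and $c_\Theta\eta\le1$ for the finitely many constants that occur. Finally, let $\nu^2=1+Q_{11}$.

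**Lemma 3.** *We have $Q_{jj}+P_{jj}\le c\nu^2$ for $2\le j\le6$ and $Q_{jj}+P_{jj}\le c_\Theta\nu^2$ for $j=7,8$. Moreover,*

$$Q_{88}\int_0^T\mathrm e^{2\alpha t}dt+P_{88}\mathrm e^{2\alpha T}\le c_\Theta\nu^2.\tag{11}$$

**Proof.** Each of the three subnetworks is a chain. Any smooth function $y$ that vanishes near $t=0$ can be prescribed as its last state. The other states, including $v=x_1$, follow by differentiation. For $\mathcal W_3$, they are $x_7=\dot y-\alpha y$, $x_6=\dot x_7$, and $v=\dot x_6$. Only this chain involves $\alpha$, and for it the constants $c$ below are to be read as $c_\Theta$.

In each of the following three tests, $v$ is supported in an interval of length at most one and $v(T)=0$. Hence $\|v\|^2\le c\nu^2$, and (8) bounds each nonnegative part of $J_{\mathcal W}(v)$ by $c\nu^2$.

First, fix $y\ne0$ with compact support in $(0,1)$. Its derivatives are linearly independent, since $y$ cannot solve a nontrivial linear differential equation with constant coefficients. The Gram matrix $\int xx^\top dt$, restricted to $\mathcal W$, is therefore at least $I/c$. As $Q\succeq0$, this gives $\sum_{j\in\mathcal W}Q_{jj}\le c\nu^2$.

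Second, for $j\in\mathcal W\setminus\{1\}$, let $y$ vanish for $t\le T-\frac12$ and choose its derivatives at $T$ such that $x(T)=e_j$. This bounds $P_{jj}$.

Third, in $\mathcal W_3$ take $y=\chi(t)\mathrm e^{\alpha t}$, where $\chi$ is a fixed smooth function that is zero near $0$ and one for $t\ge\frac12$. Then $x=\mathrm e^{\alpha t}e_8$ for $t\ge\frac12$. Together with the bound on $Q_{88}$, this proves (11). ∎

The weights $Q_{11}$ and $P_{11}$ remain unrestricted, so the feedback gains can be arbitrarily large. The next estimate only needs their size relative to the gain on $z_1$.

**Lemma 4.** *Let $0<h\le1$ and $|\tilde\delta|\le h^4$. On an interval $[t_0,t_1]$ of length at most $h$, let*

$$\dot z=(\tilde A-e_1\kappa(t)^\top)z+e_1f,$$

*where $\kappa$ and $f$ are piecewise continuous, $\kappa_1\ge0$, $|\kappa_j|\le c(1+\kappa_1)$, and $|f|\le\varphi(1+\kappa_1)$ for a constant $\varphi$. With $\theta=1-\exp(-\int_{t_0}^{t_1}\kappa_1dt)$, we have*

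$$|z(t_1)|_h\le c_\Theta\big(|z(t_0)|_h+(h+\theta)\varphi\big).$$

*For the system with $z_8$ deleted, the same holds with an absolute constant.*

**Proof.** Let $Y(t)$ be the maximum of $h^{1-j}|z_j|$ over $j\ge2$ and over $[t_0,t]$. Since

$$\int_{t_0}^t\exp\Big(-\int_\sigma^t\kappa_1\Big)\big(1+\kappa_1(\sigma)\big)\,d\sigma\le h+\theta\le2,$$

variation of constants gives $|z_1(t)|\le|z_1(t_0)|+cY(t)+(h+\theta)\varphi$. For $j\geq2$, (10) gives $h^{1-j}|\dot z_j|\le c_\Theta|z|_h/h$, with an absolute constant for $j\le7$. Gronwall's inequality for $Y$ completes the proof. ∎

Let $\tilde Q=S_\eta^\top QS_\eta$. Let $\Pi(\tau)\succeq0$ be the Riccati matrix of the OCP in the coordinates $z$, as a function of the remaining horizon $\tau\in[0,T]$:

$$\Pi'=\tilde Q+\tilde A^\top\Pi+\Pi\tilde A-\kappa\kappa^\top,\qquad\kappa=\Pi e_1,\qquad\Pi(0)=S_\eta^\top PS_\eta.\tag{12}$$

The optimal input is $u(t)=-\kappa(T-t)^\top z(t)$. The following lemma shows that it hardly reacts to the unstable state.

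**Lemma 5.** *On $[0,T]$, we have $\kappa_1\ge0$ and*

$$|\kappa_j|\le c(1+\kappa_1)\quad(2\le j\le7),\qquad|\kappa_8|\le c_\Theta\,\epsilon\alpha^8(1+\kappa_1).\tag{13}$$

**Proof.** *Step 1: bounds on $\Pi$.* Start from $z=e_j$ with $2\le j\le7$. If $\tau\le1$, apply $u=0$. If $\tau>1$, steer $z_1,\dots,z_7$ to zero in unit time and then apply $u=0$. The steering input is bounded by an absolute constant, since this subsystem is controllable for every $\tilde\delta\in[-1,1]$.

In both cases $z_1(\tau)=0$, so $P_{11}$ does not enter the cost. Up to time $\min\{\tau,1\}$, the states $x_1,\dots,x_6$ are bounded by $c$, and $x_7,x_8$ by $c_\Theta\eta$. Afterwards only $x_8$ is nonzero, and (11) applies. Lemma 3 and $x^\top Qx\le8\sum_iQ_{ii}x_i^2$ give $\Pi_{jj}\le c\nu^2$.

Applying $u=0$ from $z=e_8$ gives $\Pi_{88}\le c_\Theta\eta^2\nu^2$. Since $\Pi\succeq0$, we obtain $\kappa_1\geq0$ and, for $j\ge2$,

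$$|\Pi_{2j}|\le c\nu^2,\quad|\kappa_j|\le c\nu\sqrt{\kappa_1},\quad|\Pi_{28}|\le c_\Theta\eta\nu^2,\quad|\kappa_8|\le c_\Theta\eta\nu\sqrt{\kappa_1}.\tag{14}$$

Lemma 3 also gives $|\tilde Q_{1j}|\le c\nu^2$, and $\tilde Q_{18}=0$ by Assumption 1.

*Step 2: bounds relative to $\kappa_1$.* The first row of (12) reads

$$\begin{aligned}\kappa_1'+\kappa_1^2&=Q_{11}+2\kappa_2,\\\kappa_j'+\kappa_1\kappa_j&=\tilde Q_{1j}+\Pi_{2j}+[\tilde A^\top\kappa]_j\qquad(2\le j\le7),\\\kappa_8'+\kappa_1\kappa_8&=\Pi_{28}+\alpha\kappa_8,\end{aligned}\tag{15}$$

with $\kappa_j(0)=0$ for $j\ge2$. By (14) and Young's inequality, the first right-hand side is at least $\frac12\nu^2-c(1+\kappa_1)$.

Fix $\tau$, and put $\tau_0=\max\{0,\tau-1\}$ and $E(\sigma)=\exp(-\int_\sigma^\tau\kappa_1)$. Then $\int_{\tau_0}^\tau(1+\kappa_1)E\,d\sigma\le2$. Multiplying the first equation by $E$ and integrating yields

$$\kappa_1(\tau_0)E(\tau_0)+\int_{\tau_0}^\tau(\nu^2+\kappa_1)E\,d\sigma\le c\big(1+\kappa_1(\tau)\big).\tag{16}$$

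If $\tau_0>0$, then $\nu^2E(\tau_0)$ obeys the same bound, because $E$ is nondecreasing and the interval has length one.

For $2\le j\le7$, the right-hand side in (15) is bounded in modulus by $c(\nu^2+\kappa_1)$. The value $\kappa_j(\tau_0)$ is zero if $\tau_0=0$, and is otherwise bounded by $c(\nu^2+\kappa_1(\tau_0))$. Variation of constants and (16) give the first claim in (13).

The same argument gives $|\kappa_8|\le c_\Theta\eta(1+\kappa_1)$. For a long horizon, $\alpha\ge1$ implies $\eta\le\epsilon\alpha^8$, which proves (13) in that case.

*Step 3: short horizon.* Let $z(\cdot)$ be the optimal trajectory from $e_2$ with horizon $\tau\le1$. By Step 2 and Lemma 4 with $h=1$, it is bounded by $c_\Theta$. The entry $\Pi_{28}(\tau)$ is the initial value of its eighth adjoint state. Agent 7 is the only neighbor of agent 8, so

$$\Pi_{28}(\tau)=\eta^2\Big(\int_0^\tau\mathrm e^{\alpha t}\big(Q_{87}z_7+Q_{88}z_8\big)\,dt+\mathrm e^{\alpha\tau}P_{88}z_8(\tau)\Big).$$

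Lemma 3 gives $|\Pi_{28}|\le c_\Theta\eta^2\nu^2$. By (15),

$$\kappa_8(\tau)=\int_0^\tau\mathrm e^{\alpha(\tau-\sigma)}\Pi_{28}(\sigma)E(\sigma)\,d\sigma .$$

Thus (16) yields $|\kappa_8|\le c_\Theta\eta^2(1+\kappa_1)$, and $\eta^2\le\epsilon\alpha^8$. ∎

**Lemma 6.** *There is an absolute constant $\epsilon_0>0$ such that $\rho(F)>1$ whenever $0<\epsilon\le\epsilon_0$.*

**Proof.** The centralized closed loop is $\dot z=(\tilde A-e_1\kappa^\top)z$, where $\kappa$ is evaluated at $T-(t\bmod\Delta t)$. Let $\beta=c_\Theta\epsilon\alpha^8$ be the coefficient in the second bound of (13).

*Long horizon.* Apply Lemma 4 with $h=1$ to $\hat z=(z_1,\dots,z_7)$ and $f=-\kappa_8z_8$. There is an absolute constant $c_0\ge1$ such that

$$|\hat z(t)|\le c_0\Big(|\hat z(t_0)|+\beta\max_{[t_0,t]}|z_8|\Big)\qquad\text{for }0\le t-t_0\le1.$$

Now fix $\Theta=1+\ln(2c_0)$, and take $\epsilon$ so small that $2c_0\beta<1$.

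Start from $z=e_8$ and put $\psi=|\hat z|/z_8$. As long as $\psi\le1$, we have $\dot z_8\ge(\Theta-1)z_8$, so $z_8$ grows by a factor of at least $2c_0$ per unit time. During this time, $\psi(t)\le c_0\beta$ for $t\le1$ and

$$\psi(t)\le\tfrac12\psi(t-1)+c_0\beta\qquad\text{for }t>1.$$

Hence $\psi\le2c_0\beta<1$, and by continuity this holds for all $t\ge0$. The state $z_8$ grows exponentially, so $\rho(F)>1$.

*Short horizon.* Put $h=\Delta t\le1$, let $\theta$ be as in Lemma 4 for the interval $[0,h]$, and write $F$ in the coordinates $z$. By Lemma 4, the norm of $F$ induced by $|\cdot|_h$ is at most $c_\Theta$.

For the solution starting at $h^7e_8$, the difference $z(t)-h^7\mathrm e^{\alpha t}e_8$ solves the closed loop equation with zero initial value and input $f=-\kappa_8h^7\mathrm e^{\alpha t}$. Lemma 4 gives

$$\big|(F-\mathrm e^{\alpha h}I)h^7e_8\big|_h\le c_\Theta\,\epsilon\alpha^8h^7(h+\theta).$$

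Expanding the determinant in the basis $h^{j-1}e_j$, we obtain

$$\big|\det(\mathrm e^{\alpha h}I-F)\big|\le c_\Theta\,\epsilon\alpha^8h^7(h+\theta).\tag{17}$$

Suppose that $\rho(F)\le1$. Every eigenvalue $\mu$ of $F$ then satisfies $|\mathrm e^{\alpha h}-\mu|\ge\alpha h$. Liouville's formula gives $\det F=\mathrm e^{\alpha h}(1-\theta)$, so an eigenvalue of least modulus satisfies $|\mu|\le\mathrm e^{\alpha h}(1-\theta/8)$. For this eigenvalue,

$$|\mathrm e^{\alpha h}-\mu|\ge\max\{\alpha h,\theta/8\}\ge\frac{\alpha(h+\theta)}{9\Theta}.$$

The left-hand side of (17) is therefore at least $\alpha^8h^7(h+\theta)/(9\Theta)$. This is a contradiction once $\epsilon<1/(9\Theta c_\Theta)$. ∎

We return to the unscaled problem and state the main result. It also covers the regularization suggested by Pierer von Esch et al. (2026), which adds $\frac{\gamma_i}2(|x_i^+-x_i|^2+|u_i^+-u_i|^2)$ to the local stage costs.

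**Theorem 1.** *Consider network (3) with $0<\epsilon\le\epsilon_0$ and any design satisfying Assumption 1. Let $\delta=0$, or more generally let (9) hold.*

1. *If $\rho(F)\le1$, then under one of the three update orders (7), a-SBDP diverges geometrically from some arbitrarily small initial errors.*
2. *Whatever the value of $\rho(F)$, one of the three update orders has the following property. For every sufficiently large even number of periods per MPC step, the closed loop (6) is not locally asymptotically stable.*
3. *Statement 1 remains true for any fixed penalties $\gamma_i\ge0$ if each update in (7) is repeated $m$ times in succession, for a suitable $m$ depending on the design and the penalties. Assumption 2 then holds with $d=0$ and $s=24m$.*

**Proof.** If $\rho(F)\le1$, Lemma 6 shows that (8) fails for one of the three sets $\mathcal W$. Lemma 1 then gives statement 1. Hence every design has $\rho(F)>1$ or $\rho(\Phi_{\mathcal W})>1$ for one of the sets, and Lemma 2 gives statement 2.

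For statement 3, take the set $\mathcal W$ for which (8) fails, and let $m\ge2$. From its second consecutive update on, an unactuated agent reproduces its state. Its regularization term then vanishes, and it returns the solution of (5).

For agent 1, define $\Gamma\succeq0$ by $\langle w,\Gamma w\rangle=\gamma_1\int_0^T(w^2+\dot w^2)\,dt$. With $g$ as in the proof of Lemma 1, its $m$ updates map $v$ to $v-B_m(v+g)$, where

$$B_m=I-\big((I+\Gamma)^{-1}\Gamma\big)^m .$$

The calculation of Lemma 1 now gives the period map

$$I-(2B_m-B_mH_{\mathcal W}B_m)H .$$

It is similar to a self-adjoint operator by means of $H^{1/2}$. Since $B_m\to I$ in norm and $H_{\mathcal W}\not\preceq2I$, it has spectrum above one for large $m$. This part of the spectrum consists of eigenvalues, because the map differs from $(\gamma_1/(1+\gamma_1))^{2m}I$ by a compact operator. ∎

Theorem 1 is consistent with the convergence theorem of Pierer von Esch et al. (2026). For each cost, a-SBDP converges on sufficiently short horizons, but none of these horizons is stabilizing. The horizon restriction behind their stability theorem can therefore neither be dropped nor be met by retuning within Assumption 1.

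## 5. Cost design and sharpness

This section shows that the obstruction is due to asynchronism and determines how much cancellation is always harmless. Let (1) be any controllable network.

The *relative degree* $r_j$ of agent $j$ is the least $r$ with $[A^{r-1}b]_j\ne0$. Let $\ell_j$ be the number of agents on a shortest directed path from 1 to $j$, where $i\to j$ is an arc if $A_{ji}\ne0$. Then $r_1=\ell_1=1$ and $r_j\ge\ell_j$. Equality holds unless the products of the coefficients along the shortest paths sum to zero. In particular, it holds on trees and for almost all coefficients on a given graph.

**Lemma 7.** *Fix $\vartheta\in(0,1]$. For all sufficiently small $T$, there is a design with $Q\succ0$, $P=0$, and $\Delta t=\vartheta T$ that satisfies Assumption 1 and $\rho(F)<1$. As $T\to0$,*

$$Q_{11}=O(T^{-1}),\qquad Q_{jj}=O(T^{1/2-r_j})\quad(j\ge2).\tag{18}$$

**Proof.** The impulse response $G(t)=\mathrm e^{At}b$ satisfies $G_j(t)=m_jt^{r_j-1}+O(t^{r_j})$ with $m_j\ne0$. Every $j\ge2$ has a neighbor $\pi(j)$ with $r_{\pi(j)}<r_j$, because

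$$0\ne[A^{r_j-1}b]_j=\sum_{i\in\mathcal N_j}A_{ji}[A^{r_j-2}b]_i .$$

Put $\pi(1)=1$. Choose a row vector $K$ such that $A-bK$ is Hurwitz and $K_1=\operatorname{tr}A-\operatorname{tr}(A-bK)>0$. Define

$$w_i=\frac{m_i}{r_i\vartheta}\int_0^\vartheta(1-\sigma)^{r_i}d\sigma ,$$

so that $w_i\neq0$ and $w_1>0$, and set

$$x^\top Qx=x^\top x+\frac{K_1}{w_1T}x_1^2+\sum_{j\ge2}T^{-r_{\pi(j)}}\Big(\frac{T^{1/4}}{w_{\pi(j)}}x_{\pi(j)}+T^{-1/4}K_jx_j\Big)^2.\tag{19}$$

This matrix is positive definite, couples only neighbors, and satisfies (18).

For $0\le\sigma\le T$ and $j\geq2$, we have $G_j(\sigma)=O(T^{r_{\pi(j)}})$. Writing $i=\pi(j)$ in each summand, we obtain

$$G(\sigma)^\top Q=\sum_{j\ge1}\frac{m_i\sigma^{r_i-1}}{w_iT^{r_i}}K_je_j^\top+O(T^{-1/2}),$$

which is $O(T^{-1})$. The optimal solution satisfies

$$u(t)=-\int_t^TG(\sigma-t)^\top Qx(\sigma)\,d\sigma,\qquad x(\sigma)=\xi+O(T)\big(|\xi|+\|u\|_\infty\big).$$

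For small $T$, these relations first give $\|u\|_\infty=O(|\xi|)$ and then

$$u(t)=-\sum_{j\geq1}\frac{m_i}{r_iw_i}\Big(1-\frac tT\Big)^{r_i}K_j\xi_j+O(T^{1/2})|\xi| .$$

By the choice of $w_i$, the mean of $u$ over $[0,\Delta t]$ is $-K\xi+O(T^{1/2})|\xi|$. Therefore

$$F=I+\vartheta T(A-bK)+O(T^{3/2}),$$

and $\rho(F)<1$ for small $T$. ∎

The weights (18) are governed by the relative degrees, whereas the weights that a-SBDP tolerates are governed by the path lengths. Comparing the two gives the second main result.

**Theorem 2.** *Fix $\vartheta\in(0,1]$ and $C\in(0,1)$, and use the design of Lemma 7 with $T$ sufficiently small.*

1. *Let (1) be a controllable network of scalar agents with*
$$r_j\le2\ell_j\qquad\text{for all }j\in\mathcal V.\tag{20}$$
*In a suitable weighted supremum norm, every execution satisfying Assumption 2 reduces the error by the factor $C^{\lfloor q/(s+d)\rfloor}$ within $q$ events. There is a number $n_0$, independent of $s$ and $d$, such that the closed loop (6) is exponentially stable for $\bar q\ge n_0(s+d)$.*
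2. *For network (3) with $\delta=0$ and any fixed $\epsilon>0$, synchronous SBDP contracts by the factor $C$ per iteration in a norm equivalent to the supremum norm. The closed loop is exponentially stable for every sufficiently large number of iterations.*

**Proof.** We first establish the two convergence claims.

Under (20), estimate (18) and $Q\succeq0$ give

$$|Q_{ij}|=O(T^{1/2-\ell_i-\ell_j}).\tag{21}$$

Let $\Lambda\ge1$ and $\omega=\Lambda T\le1$. Measure the error $(x_j,\lambda_j)$ of agent $j$ by

$$\max\big\{\omega^{1-\ell_j}\|x_j\|_\infty,\ \omega^{\ell_j}\|\lambda_j\|_\infty\big\}.$$

Let $Z$ be the largest such error among the old and new trajectories that appear in an update of agent $j$. Integrating (5) with $\xi=0$ and $P=0$ yields

$$\begin{aligned}\omega^{1-\ell_j}\|x_j^+\|_\infty&\le T\Big(\sum_i|A_{ji}|\omega^{\ell_i-\ell_j}+b_j\omega^{-1}\Big)Z,\\\omega^{\ell_j}\|\lambda_j^+\|_\infty&\le T\sum_i\Big(|A_{ij}|\omega^{\ell_j-\ell_i}+|Q_{ji}|\omega^{\ell_i+\ell_j-1}\Big)Z.\end{aligned}\tag{22}$$

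Along an arc, $\ell$ increases by at most one. Together with (21), this bounds both right-hand sides by $c'(\Lambda^{-1}+\Lambda^{2M}T^{1/2})Z$, with $c'$ independent of $\Lambda$ and $T$. Choose first $\Lambda$ large and then $T$ small, so that this factor is at most $C$. Since $C<1$, the new error is at most $C$ times the largest old error used.

By induction on $n$, all errors are at most $C^n$ times the largest initial error from event $n(s+d)-d$ on. Indeed, after $d$ further events only such data are used, and after $s$ more events every agent has updated. This proves the convergence claim in statement 1.

For statement 2, let $A_{\mathrm d}=e_8e_8^\top$ and $Q_{\mathrm d}$ be the diagonal parts of $A$ and $Q$, and write $S=S_\epsilon$. The matrix $S$ commutes with $A_{\mathrm d}$, and $Se_1=S^\top e_1=e_1$. In the variables $z=S^{-1}x$ and $\mu=S^\top\lambda$, one synchronous iteration reads

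$$\begin{aligned}\dot z^+&=A_{\mathrm d}z^++(\tilde A-A_{\mathrm d})z-e_1\mu_1^+,\\-\dot\mu^+&=A_{\mathrm d}\mu^++(\tilde A-A_{\mathrm d})^\top\mu+S^\top Q_{\mathrm d}Sz^++S^\top(Q-Q_{\mathrm d})Sz .\end{aligned}$$

Here $\tilde A=S^{-1}AS$ describes a chain, whose path lengths are $\ell_j=j$. By (4), column $j$ of $S$ involves only agents of relative degree at most $j$. By (18), the positive semidefinite matrices $S^\top QS$ and $S^\top Q_{\mathrm d}S$ therefore satisfy (21) with $\ell_j=j$. The estimates (22) apply to $(z,\mu)$ and give the contraction.

For closed loop stability in either case, choose a norm $|\cdot|_*$ in which $F$ has induced norm $a<1$. Measure $\tilde p$ in the weighted norm above. If the error is reduced by $C^n$ in each MPC step, (6) gives

$$|x_{k+1}|_*\le a|x_k|_*+c''\|\tilde p_k\|,\qquad\|\tilde p_{k+1}\|\le c''C^n\big(|x_k|_*+\|\tilde p_k\|\big),$$

with $c''$ independent of the execution. The matrix of this nonnegative comparison system has spectral radius below one for all sufficiently large $n$. ∎

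For network (3) with $\delta=0$,

$$(r_j)=(1,2,3,4,5,2,7,8),\qquad(\ell_j)=(1,2,3,4,5,2,3,4).$$

Condition (20) fails only for agent 7, where $r_7=2\ell_7+1$. By Theorem 1, it cannot be weakened to $r_j\le2\ell_j+1$, whichever design from Assumption 1 replaces (19).

For $0<|\delta|<\epsilon\le\epsilon_0$, we have $r_j=\ell_j$ for all agents, so Theorem 2 supplies an asynchronous design. Theorem 1 then becomes a lower bound on the sampling rate. Every nominally stabilizing design from Assumption 1 for which a-SBDP converges under the three update orders must satisfy

$$\Delta t\le(|\delta|/\epsilon)^{1/4}.$$

## 6. Conclusions

With standard quadratic costs, there is a controllable network on which synchronous sensitivity-based DMPC is stabilizing, while no design guarantees stability of the asynchronous scheme for all large iteration numbers. Unequal update rates expose subnetworks in which parallel paths no longer cancel. For controllable single-input networks of scalar linear agents, coupled stage costs and fast sampling remove the conflict whenever $r_j\le2\ell_j$, and this bound is sharp.

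The constant $\epsilon_0$ has not been evaluated numerically. The negative result does not cover state-input cross terms, regularization tuned to known values of $s$ and $d$, or particular small iteration numbers. These cases and a counterpart of (20) for several inputs remain open.
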